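\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\SLE}{\mathrm{SLE}}

\begin{document}

\title{On the Suboptimality of the Scaled Largest Eigenvalue Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the detection of one complex Gaussian source in white Gaussian noise with $K$ sensors and $N$ samples, when the channel and the noise power are unknown. We let $K\to\infty$ with $K/N\to r\in(0,1]$, fix the false alarm probability, and fix a signal-to-noise ratio (SNR) above the phase transition $\sqrt r$. We determine, up to constant factors, the smallest possible worst-case miss probability and the miss probability of the scaled largest eigenvalue detector. The second exceeds the first by a factor of order $K^{1/6}$. A closed-form detector that does not use the SNR recovers a factor $K^{1/6-o(1)}$. If the SNR is only known to lie in a compact interval above the transition, the unavoidable loss is $\exp\{(z_*+o(1))\sqrt{(\log K)/3}\}$ with an explicit constant $z_*>0$. The proofs combine a loop equation at the spectral edge with log-concavity and with the independence of the trace and the scaled eigenvalues.
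\end{abstract}

\section{Introduction}\label{sec:intro}

The Scaled Largest Eigenvalue (SLE) of a Wishart matrix is its largest eigenvalue divided by the average of its eigenvalues. Thresholding it gives the generalized likelihood ratio test for one source in noise of unknown power, and so it is a standard statistic in array processing and spectrum sensing~\cite{Besson,Bianchi}. Wei, Tirkkonen, Dharmawansa and McKay~\cite{Wei} found its exact null distribution, motivated by its standing as the best known detector of a single source. The null distribution fixes the threshold. It does not tell us how often the source is missed, or whether another detector would miss it much less often.

We answer both questions for large arrays, in the regime where reliable detection is possible. In this regime the source pushes one eigenvalue out of the noise spectrum, and one might expect the other eigenvalues to be of little use. We show that ignoring them costs an unbounded factor in miss probability. We find the exact order of this factor and show how much of it can be recovered when the SNR is unknown.

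Section~\ref{sec:def} sets up the problem, reviews earlier work and states the results. Section~\ref{sec:gap} studies the product of the gaps between the largest eigenvalue and the others. Section~\ref{sec:miss} derives the miss probabilities. Section~\ref{sec:num} evaluates the formulas in an example, and Section~\ref{sec:conc} concludes.

\section{Definitions, Prior Results and Contributions}\label{sec:def}

Let $\mathbf X$ be a $K\times N$ matrix, $K\le N$, whose columns are independent, centered, circular complex Gaussian vectors with covariance $\omega(\mathbf I+\rho\,\mathbf h\mathbf h^\dag)$. The noise power $\omega>0$ and the unit vector $\mathbf h$ are unknown. The SNR is $\rho\ge0$, and the null hypothesis is $\rho=0$. Let $\lambda=(\lambda_1>\dots>\lambda_K)$ be the eigenvalues of $\mathbf R=\mathbf X\mathbf X^\dag$, and put
\begin{equation}
M=KN,\qquad \tau=\operatorname{tr}\mathbf R/M,\qquad y=\lambda/\tau .
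\end{equation}
The SLE is $y_1/N$.

A detector is a measurable function $\phi(\mathbf X)\in[0,1]$, the probability of declaring that there is \emph{no} source. It has level $\alpha$ if its false alarm probability is at most $\alpha$ for every $\omega$. Its miss probability $\beta_\phi(\rho)$ is the supremum over $\omega$ and $\mathbf h$ of the mean of $\phi$ at SNR $\rho$. Let $\beta^*(\rho)$ be the infimum of $\beta_\phi(\rho)$ over all detectors of level $\alpha$, including those designed for this particular $\rho$. The SLE detector declares a source when $y_1>c$, where $c$ gives false alarm probability exactly $\alpha$. Its miss probability is $\beta_{\SLE}(\rho)$.

Throughout the paper we assume that
\begin{equation}\label{eq:regime}
K\to\infty,\qquad K/N\to r\in(0,1],\qquad \alpha\in(0,1)\text{ is fixed},\qquad \rho>\sqrt r .
\end{equation}
All estimates are uniform for $\rho$ in compact subsets of $(\sqrt r,\infty)$. Constants $C$ may change from line to line, and $\asymp$ means equality up to constant factors. Probabilities $P$ and expectations $E$ involving the data refer to $\rho=0$, $\omega=1$. Define
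\begin{gather}
\mu=(\sqrt N+\sqrt K)^2,\qquad
\sigma=(\sqrt N+\sqrt K)\big(N^{-1/2}+K^{-1/2}\big)^{1/3}\asymp K^{1/3},\qquad
v=\tfrac13\log K,\\
\theta=\frac{\rho}{1+\rho},\qquad \theta_c=\frac{\sqrt K}{\sqrt K+\sqrt N},\qquad a=a(\rho)=\theta-\theta_c,\\
\mathcal E=K\log\frac{\theta}{\theta_c}+N\log\frac{1-\theta_c}{1-\theta}-a\mu .
\end{gather}
By (\ref{eq:regime}), $a$ has a positive limit. Let $F_2$ be the Tracy--Widom distribution function and $t_\alpha=F_2^{-1}(1-\alpha)$. For a vector $x_1>\dots>x_K$, define the gap product $D$ and its centered negative logarithm $Z$ by
\begin{equation}\label{eq:Z}
D(x)=\prod_{j=2}^K(x_1-x_j),\qquad Z(x)=U-v+\theta_c(x_1-\mu)-\log D(x),
\end{equation}
where $U=\mu\theta_c-K\log\theta_c+N\log(1-\theta_c)+K\log K-K$.

The null law of the SLE is known exactly~\cite{Wei} and through Tracy--Widom approximations~\cite{Bianchi,Nadler}. Below the phase transition $\rho=\sqrt r$ of~\cite{BBP}, Onatski, Moreira and Hallin~\cite{OMH} found the limiting power envelope for real data, and showed that the whole spectrum is informative there. Above the transition, the closest result is that of Bianchi, Debbah, Maida and Najim~\cite[Th.~2]{Bianchi}, which in our notation reads $-\log\beta_{\SLE}=\mathcal E+o(K)$. As we shall see, this precision cannot separate the SLE detector from the optimal one.

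A second line of work concerns the fluctuations of the spherical integral that gives the likelihood ratio. For Wigner matrices above the transition, Baik and Lee~\cite{BaikLee} showed that they are Tracy--Widom. Near the transition, Johnstone, Klochkov, Onatski and Pavlyshyn~\cite{JKOP} reduced the integral to the largest eigenvalue and the gap product. They proved that the latter contributes an asymptotically independent Gaussian term. A central limit theorem for the log determinant at the Laguerre edge is given in~\cite{CWL}, and ensembles with an edge singularity are analyzed in~\cite{BS}. The variance $v$ is familiar from these works. Miss probabilities require finer information: exponential moments at fixed trace, conditional on the largest eigenvalue lying in a window of null probability about $K^{-1/3}$. We obtain such estimates and deduce three theorems.

\begin{theorem}\label{th:main}
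Under (\ref{eq:regime}),
\begin{align}
-\log\beta^*(\rho)&=\mathcal E-a\sigma t_\alpha+\tfrac12\log K+O(1),\label{eq:opt}\\
-\log\beta_{\SLE}(\rho)&=\mathcal E-a\sigma t_\alpha+\tfrac13\log K+O(1).\label{eq:sle}
\end{align}
The loss is asymptotically independent of the SNR:
\begin{equation}\label{eq:ratio}
\frac{\beta_{\SLE}(\rho)}{\beta^*(\rho)}
=(1+o(1))\,\frac{E[D(y)^{-1}\mid y_1=c]}{\exp E[\log D(y)^{-1}\mid y_1=c]}\asymp K^{1/6}.
\end{equation}
\end{theorem}

Equation (\ref{eq:opt}) is a random matrix analogue of Strassen's expansion for testing with independent samples~\cite{Strassen}. A Tracy--Widom quantile takes the place of the Gaussian one. The next result shows that most of the gain is available without knowing $\rho$.

\begin{theorem}\label{th:blind}
Let $\phi$ declare a source when
\begin{equation}\label{eq:new}
y_1+\min\Big\{\frac{\max\{Z(y),0\}^2}{\sqrt v},\ \frac{\log^3K}{4}\Big\}
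\end{equation}
exceeds its null $(1-\alpha)$-quantile. This detector has level $\alpha$ and does not depend on $\rho$. Under (\ref{eq:regime}), for every fixed $\rho>\sqrt r$,
\begin{equation}
\beta_\phi(\rho)\le\beta^*(\rho)\,\e^{O(\sqrt{\log K})},\qquad\text{and hence}\qquad
\beta_\phi(\rho)=K^{-1/6+o(1)}\beta_{\SLE}(\rho).
\end{equation}
\end{theorem}

A remaining loss of this order cannot be avoided, and its best constant can be computed.

\begin{theorem}\label{th:price}
Assume (\ref{eq:regime}) and fix $\sqrt r<\rho_1<\rho_2$. Put $\bar a_i=\rho_i/(1+\rho_i)-\sqrt r/(1+\sqrt r)$. For a standard real Gaussian variable $G$, let $z_*>0$ be the unique solution of $\bar a_2E(G-z_*)_+=\bar a_1E(z_*-G)_+$. Then
\begin{equation}
\inf_{\phi\text{ of level }\alpha}\ \sup_{\rho_1\le\rho\le\rho_2}\ \log\frac{\beta_\phi(\rho)}{\beta^*(\rho)}=(z_*+o(1))\sqrt{\tfrac13\log K}.
\end{equation}
\end{theorem}

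\section{The Gap Product Distribution}\label{sec:gap}

\subsection{Preliminaries}

Put $\nu=N-K$. The null density of $\lambda$ is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_j\lambda_j^\nu\e^{-\lambda_j}$. By homogeneity, $M\tau$ has the Gamma$(M)$ law and is independent of $y$. The density of $y$ is proportional to $\prod_{i<j}(y_i-y_j)^2\prod_jy_j^\nu$ on the convex set $\{y_1>\dots>y_K>0,\ \sum_jy_j=M\}$. This independence is the basis of the Mellin transform method of~\cite{Wei}. As there, we use it to pass from $\lambda$ to $y$.

An \emph{edge range} is a set $\{s:|s-\mu|\le\Lambda\sigma\}$ with $\Lambda$ fixed. El Karoui's theorem~\cite[Th.~2]{ElK} gives the Tracy--Widom limit with error $O(K^{-2/3})$, for a centering $\mu+O(1)$ and a scale $\sigma(1+O(1/K))$. Consequently
\begin{equation}\label{eq:TW}
P(\lambda_1\le\mu+\sigma t)=F_2(t)+O(1/\sigma)\quad\text{uniformly for bounded }t .
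\end{equation}
Recall that $F_2'$ is continuous and positive.

Let $f^\lambda$ and $f$ be the densities of $\lambda_1$ and $y_1$, and set
\begin{equation}
H^\lambda_p(s)=f^\lambda(s)E[\e^{pZ(\lambda)}\mid\lambda_1=s],\qquad
H_p(s)=f(s)E[\e^{pZ(y)}\mid y_1=s].
\end{equation}
For $p\le2$, both joint densities remain log-concave after multiplication by $\e^{pZ}$, because the factors $x_1-x_j$ then have exponent $2-p\ge0$. Pr\'ekopa's theorem~\cite{Prekopa} states that marginals of log-concave functions are log-concave. Hence $H_p^\lambda$ and $H_p$ are log-concave. (For other uses of this property of ordered eigenvalues, see~\cite{BK}.) The following elementary lemma turns averaged estimates into pointwise ones.

\begin{lemma}\label{le:lc}
Let $h\ge0$ be log-concave on $\mathbb R$, and let $h_0>0$.

(i) If the averages of $h$ over $[s-3w,s-2w]$, $[s-w,s]$ and $[s,s+w]$ lie in $[h_0\e^{-\delta},h_0\e^{\delta}]$, then $|\log(h(s)/h_0)|\le3\delta$.

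(ii) If $h\asymp h_0$ on $[s-2\sigma,s+2\sigma]$, then $\log h$ has Lipschitz constant $O(1/\sigma)$ on $[s-\sigma,s+\sigma]$, and $h(x)\le h(s)\e^{C|x-s|/\sigma}$ for all $x$.
\end{lemma}

\begin{proof}
In (i), each interval contains a point where $h\ge h_0\e^{-\delta}$. The last two of these points enclose $s$, which gives the lower bound. The middle interval also contains a point where $h\le h_0\e^\delta$. To the right of that point the slope of $\log h$ is at most $2\delta/w$, which gives the upper bound. Part (ii) holds because the slopes of a concave function decrease.
\end{proof}

By (\ref{eq:TW}) and Lemma~\ref{le:lc}(i) with $w=\sigma$, we have $f^\lambda\asymp1/\sigma$ on every edge range.

\subsection{Conditioning on the Largest Eigenvalue}

Let $\zeta_2,\dots,\zeta_K$ be independent standard exponential variables, independent of the data, and put $V(x)=\sum_{j\ge2}\zeta_j/(x_1-x_j)$.

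\begin{lemma}\label{le:lue}
Uniformly for $s$ in an edge range and $|p|\le7/4$,
\begin{align}
\log E[\e^{pZ(\lambda)}\mid\lambda_1=s]&=\tfrac12p^2v+O(|p|),\label{eq:mgfl}\\
E\big[\,|V(\lambda)-\theta_c|\ \big|\ \lambda_1=s\big]&=O(1/\sigma).\label{eq:V}
\end{align}
\end{lemma}

\begin{proof}
Put $b=2-p\in[1/4,15/4]$. Let $\langle\cdot\rangle$ denote expectation under the conditional law given $\lambda_1=s$, reweighted by $\e^{pZ}$ and normalized. Under this law the other eigenvalues, taken in random order, have density proportional to
\begin{equation}\label{eq:tilt}
\prod_{2\le i<j}(\lambda_i-\lambda_j)^2\prod_{j\ge2}(s-\lambda_j)^b\lambda_j^\nu\e^{-\lambda_j}\quad\text{on }(0,s)^{K-1}.
\end{equation}
The derivative in $p$ of the left side of (\ref{eq:mgfl}) is $\langle Z\rangle$. For (\ref{eq:mgfl}) it therefore suffices to show that $\langle Z\rangle=pv+O(1)$. Write $g(z)=\sum_{j\ge2}(z-\lambda_j)^{-1}$ and $S=g(s)$. Since $b>0$, $\langle S\rangle$ is finite.

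\emph{Step 1: a variance bound.} We use an argument for orthogonal polynomial ensembles, cf.~\cite{BD}. The process (\ref{eq:tilt}) is determinantal. Its kernel is the projection $\Pi$ onto polynomials of degree less than $K-1$, in the $L^2$ space of the weight in (\ref{eq:tilt}). If $F$ is multiplication by $(z-x)^{-1}$, the variance of $g(z)$ is the squared Hilbert--Schmidt norm of $(1-\Pi)F\Pi$. This operator has rank at most one, since $(1-\Pi)Fq=q(z)(1-\Pi)F1$ for $q$ in the range of $\Pi$. Its Hilbert--Schmidt norm thus equals its operator norm, and
\begin{equation}\label{eq:var}
\big\langle|g(z)-\langle g(z)\rangle|^2\big\rangle\le|z-s|^{-2}\qquad(\operatorname{Re}z\ge s,\ z\ne s).
\end{equation}

\emph{Step 2: the loop equation.} Following the method of~\cite{Johansson}, multiply (\ref{eq:tilt}) by $\lambda_j/(z-\lambda_j)$, differentiate in $\lambda_j$, integrate, and sum over $j$. The boundary terms vanish, and we obtain
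\begin{equation}
\Big\langle zg^2+(\nu-z)g+K-1-b\,\frac{sS-zg}{z-s}\Big\rangle=0 .
\end{equation}
Define
\begin{equation}
k=K-\frac p2,\qquad u=b\Big(\langle S\rangle-\frac{s-\nu}{2s}\Big),\qquad
Y(z)=\frac{z-\nu}{2z}-\langle g(z)\rangle-\frac{b}{2(z-s)} .
\end{equation}
Completing the square gives
\begin{equation}\label{eq:loop}
Y(z)^2=Y_k(z)^2+\frac{su}{z(z-s)}+\epsilon(z),\qquad
Y_k(z)^2=\frac{(z-\mu_k^-)(z-\mu_k^+)}{4z^2},
\end{equation}
where $\mu_k^\pm=(\sqrt{k+\nu}\pm\sqrt k)^2$ and $\epsilon(z)=b^2/(4(z-s)^2)-\langle(g-\langle g\rangle)^2\rangle$. By (\ref{eq:var}), $|\epsilon(z)|\le5|z-s|^{-2}$ for $\operatorname{Re}z\ge s$. Note that $\mu_k^+=\mu+O(1)$ and $s-\mu_k^-\asymp K$. Since $\sigma^3\asymp K$, we have $Y_k^2=O(\sigma^{-2})$ when $z-s=O(\sigma)$.

\emph{Step 3: $u=O(1/\sigma)$.} Taking $z=s+\sigma$ in (\ref{eq:loop}) and using $Y^2\ge0$ gives $u\ge-C/\sigma$.

For the upper bound, suppose that $u\sigma$ exceeds a large constant. For a suitable constant $C_1$ and real $z\ge s+C_1\sigma$, we have $Y_k^2\ge(z-s)/(Cz)>|\epsilon|$. On $[s+\sigma,s+C_1\sigma]$, the term containing $u$ dominates the other two. So $Y$ has no zero on $[s+\sigma,\infty)$, and it is positive there because it tends to $1/2$. By its definition $Y$ is increasing on $(s,\infty)$. Hence $Y(s+\sigma)^2\le Y(s+2\sigma)^2$. But (\ref{eq:loop}) gives
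\[
Y(s+\sigma)^2-Y(s+2\sigma)^2\ge\frac{u}{3\sigma}-\frac{C}{\sigma^2}>0,
\]
a contradiction. Thus $u=O(1/\sigma)$. As $\theta_c=(\mu-\nu)/(2\mu)$, it follows that
\begin{equation}\label{eq:S}
\langle S\rangle=\theta_c+O(1/\sigma).
\end{equation}

\emph{Step 4: the potential above the edge.} In the upper half plane choose the branch of $Y_k$ that tends to $1/2$ at infinity. On the line $z=s+i\eta$, $\eta>0$,
\[
|Y_k|^2\ge\frac{\eta}{C(K+\eta)},\qquad
|Y^2-Y_k^2|\le\frac{CK}{\sigma\eta(K+\eta)}+\frac5{\eta^2}.
\]
For $\eta\ge\eta_0=C_2\sigma$, with $C_2$ a large constant, the second quantity is at most half of the first. The ratio $Y/Y_k$ is continuous and tends to $1$ at infinity, so its real part stays positive. Therefore
\begin{equation}\label{eq:Ydiff}
|Y-Y_k|\le\frac{|Y^2-Y_k^2|}{|Y_k|}\le C\sigma^{1/2}\eta^{-3/2}\qquad(\eta\ge\eta_0).
\end{equation}

The function $g_k=(z-\nu)/(2z)-Y_k$ is the Stieltjes transform of a Marchenko--Pastur measure of mass $k$. It satisfies $z=k/g_k+(k+\nu)/(1-g_k)$. Differentiation shows that
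\[
U_k(z)=zg_k-k\log g_k+(k+\nu)\log(1-g_k)+k\log k-k
\]
is a primitive of $g_k$, and $\operatorname{Re}U_k(z)=k\log|z|+o(1)$ at infinity. Put $z_0=s+i\eta_0$. The bound (\ref{eq:Ydiff}) has integral $O(1)$ over $\eta\ge\eta_0$, and $K-1+b/2=k$. Hence
\begin{equation}\label{eq:pot}
\Big\langle\sum_{j\ge2}\log|z_0-\lambda_j|\Big\rangle+\frac b2\log\eta_0=\operatorname{Re}U_k(z_0)+O(1).
\end{equation}

Within distance $O(\sigma)$ of $\mu$ we have $g_k=\theta_c+O(1/\sigma)$. It follows that $\operatorname{Re}U_k(z_0)=U_k(\mu_k^+)+\theta_c(s-\mu)+O(1)$. Next, $U_k(\mu_k^+)-k\log k$ is a smooth function of $(k,k+\nu)$, homogeneous of degree one. So it changes by $O(1)$ when $k$ is replaced by $K$. Since $U_K(\mu)=U$,
\begin{equation}\label{eq:Uk}
\operatorname{Re}U_k(z_0)=U+\theta_c(s-\mu)-\frac p2\log K+O(1).
\end{equation}
We also record, from (\ref{eq:Ydiff}), that
\begin{equation}\label{eq:g0}
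\langle g(z_0)\rangle=\theta_c+O(1/\sigma).
\end{equation}

\emph{Step 5: returning to the real axis.} Put $t_j=\eta_0/(s-\lambda_j)$. Then
\[
\eta_0\big(S-\operatorname{Re}g(z_0)\big)=\sum_{j\ge2}\frac{t_j^3}{1+t_j^2},\qquad
-\eta_0\operatorname{Im}g(z_0)=\sum_{j\ge2}\frac{t_j^2}{1+t_j^2}.
\]
Both have mean $O(1)$ by (\ref{eq:S}) and (\ref{eq:g0}). Adding them gives
\begin{equation}\label{eq:t}
\Big\langle\sum_{j\ge2}\min(t_j,t_j^2)\Big\rangle=O(1).
\end{equation}
Also $0\le\log|z_0-\lambda_j|-\log(s-\lambda_j)=\frac12\log(1+t_j^2)\le\min(t_j,t_j^2)$. We may thus replace the sum in (\ref{eq:pot}) by $\log D$. Using (\ref{eq:Uk}), $\log\eta_0=v+O(1)$ and $\log K=3v$, we get
\[
\langle\log D\rangle=U+\theta_c(s-\mu)-v-pv+O(1).
\]
This says that $\langle Z\rangle=pv+O(1)$, and proves (\ref{eq:mgfl}).

Finally take $p=0$ and write
\[
V-\theta_c=\eta_0^{-1}\sum_{j\ge2}(\zeta_j-1)t_j+\big(S-\operatorname{Re}g(z_0)\big)+\big(\operatorname{Re}g(z_0)-\theta_c\big).
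\]
In the first sum, bound the terms with $t_j>1$ in $L^1$ and the sum of the others in $L^2$. By (\ref{eq:t}), its mean absolute value is $O(1)$. The second term is nonnegative with mean $O(1/\sigma)$. The third is $O(1/\sigma)$ in $L^2$ by (\ref{eq:var}) and (\ref{eq:g0}). This proves (\ref{eq:V}).
\end{proof}

\subsection{Conditioning on the SLE}

\begin{lemma}\label{le:ft}
Uniformly for $s$ in an edge range and $|p|\le3/2$, we have $f(s)\asymp1/\sigma$ and
\begin{equation}\label{eq:mgf}
\log E[\e^{pZ(y)}\mid y_1=s]=\tfrac12p^2v+O(|p|+K^{-1/7}).
\end{equation}
Moreover, $c=\mu+\sigma t_\alpha+O(1)$.
\end{lemma}

\begin{proof}
Put $\xi=\sqrt M(\tau-1)$ and $\mathcal G=\{|\xi|\le\log K\}$. The variable $\xi$ has bounded exponential moments of every fixed order, and $P(\mathcal G^c)$ is smaller than any power of $K$. Suppose that $\mathcal G$ holds and that $y_1$ or $\lambda_1$ lies in an edge range. Then
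\begin{equation}\label{eq:close}
|\lambda_1-y_1|\le C|\xi|,\qquad
|Z(\lambda)-Z(y)|=|\theta_cy_1(\tau-1)-(K-1)\log\tau|\le C|\xi| .
\end{equation}

Let $J$ be an interval of length $\sqrt\sigma$ within distance $3\sqrt\sigma$ of $s$. Let $J^+$ and $J^-$ be $J$ enlarged and shrunk by $C\log K$ at each end. Since $\xi$ and $y$ are independent,
\begin{align*}
E[\e^{-C|p\xi|};\mathcal G]\int_JH_p&\le\int_{J^+}H_p^\lambda,\\
\int_{J^-}H_p^\lambda&\le E[\e^{C|p\xi|}]\int_JH_p+E[\e^{pZ(\lambda)};\lambda_1\in J,\ \mathcal G^c].
\end{align*}
The last term is $O(K^{-10})$, by H\"older's inequality with exponent $7/6$ and Lemma~\ref{le:lue}.

Lemma~\ref{le:lue} also gives $H_p^\lambda\asymp\sigma^{-1}\e^{p^2v/2}$ on every edge range. By Lemma~\ref{le:lc}(ii),
\[
\int_{J^\pm}H_p^\lambda=\sqrt\sigma\,H_p^\lambda(s)\big(1+O(K^{-1/7})\big).
\]
So the average of $H_p$ over $J$ is $H_p^\lambda(s)\exp O(|p|+K^{-1/7})$. By Lemma~\ref{le:lc}(i), the same estimate holds for $H_p(s)$. The case $p=0$ gives $f\asymp1/\sigma$, and dividing by that case gives (\ref{eq:mgf}).

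Finally, condition on $\tau$ and use (\ref{eq:close}) and $f\le C/\sigma$. This gives $|P(\lambda_1\le s)-P(y_1\le s)|\le C/\sigma$ on edge ranges. Thus (\ref{eq:TW}) holds for $y_1$ as well, and the estimate of $c$ follows.
\end{proof}

From now on $Z=Z(y)$, and $Z_c$ denotes a variable with the law of $Z$ given $y_1=c$. Jensen's inequality and (\ref{eq:mgf}) with $p=\pm1/v$ give the first of the estimates
\begin{equation}\label{eq:mom}
EZ_c=O(1),\qquad E\e^{Z_c}\asymp K^{1/6},
\end{equation}
and $p=1$ gives the second. Taking $p=t/\sqrt v$ shows that
\begin{equation}\label{eq:clt}
Z_c/\sqrt v\to G\quad\text{in distribution and in all moments}.
\end{equation}
Taking $p=\pm1$ and $p=3/2$ gives, for $s$ in an edge range and $x>0$,
\begin{equation}\label{eq:tail}
P(|Z|>x\mid y_1=s)\le CK^{1/6}\e^{-x},\qquad E[\e^{3Z/2}\mid y_1=s]\le CK^{3/8}.
\end{equation}

\section{The Miss Probability}\label{sec:miss}

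\subsection{The Likelihood Ratio}

The problem is invariant under scaling of $\mathbf X$ and under unitary multiplication on either side. This group is amenable, and $y$ is a maximal invariant. By the Hunt--Stein theorem~\cite[Secs.~6.5 and 8.5]{LR}, for every detector there is an invariant one whose mean, at each parameter value, lies between the infimum and the supremum of the original mean over the orbit of that value. It therefore suffices to consider detectors $\phi(y)$. For these, $\beta_\phi(\rho)=E[\phi L]$, where $L$ is the likelihood ratio of $y$.

When $\omega=1$, the likelihood ratio of $\lambda$ is the average of $(1-\theta)^N\e^{\theta\mathbf h^\dag\mathbf R\mathbf h}$ over uniform $\mathbf h$. The squared moduli $w_j$ of the coordinates of $\mathbf h$ are uniform on the simplex. Eliminating $w_1$ gives
\begin{equation}\label{eq:L0}
L^\lambda(\lambda)=(1-\theta)^N(K-1)!\int\e^{\theta\sum_jw_j\lambda_j}\dd w_2\cdots\mathrm dw_K
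=(1-\theta)^N\frac{(K-1)!}{\theta^{K-1}}\,\frac{\e^{\theta\lambda_1}}{D(\lambda)}\,P(V(\lambda)\le\theta\mid\lambda).
\end{equation}
By independence, $L(y)$ is the average of $L^\lambda(\tau y)$ over $\tau$. The first form in (\ref{eq:L0}) shows that $L$ is convex. The second gives
\begin{equation}\label{eq:L}
L(y)=B(y_1)\,\e^{Z}\,Q(y),\qquad Q(y)=P\Big(V(y)\le\frac{\theta\gamma}{M-\theta y_1}\ \Big|\ y\Big)\le1 .
\end{equation}
Here $\gamma$ is an independent Gamma$(M-K+1)$ variable, and
\[
B(s)=(1-\theta)^N\frac{(K-1)!}{\theta^{K-1}}\,\frac{M^{K-1}(M-K)!}{(M-1)!}
\Big(1-\frac{\theta s}M\Big)^{-(M-K+1)}\e^{v-U-\theta_c(s-\mu)} .
\]
For $0\le s\le2\mu$, differentiation and Stirling's formula give
\begin{equation}\label{eq:B}
(\log B)'(s)=a+O(1/K),\qquad \log B(s)=-\mathcal E+a(s-\mu)-\tfrac16\log K+O(1).
\end{equation}
We measure miss probabilities in the unit $\beta_0=B(c)f(c)/a$. By Lemma~\ref{le:ft},
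\begin{equation}\label{eq:b0}
-\log\beta_0=\mathcal E-a\sigma t_\alpha+\tfrac12\log K+O(1).
\end{equation}

Put $\ell=\log^3K$, $\ell'=\log^2K$, $\Delta=y_1-c$, and let $W$ be the event $\{|\Delta|\le\ell\}$. By (\ref{eq:B}) and Lemma~\ref{le:lc}(ii), on $W$ we have
\begin{equation}\label{eq:win}
L=(1+o(1))B(c)\,\e^{a\Delta+Z}Q,\qquad f(y_1)=f(c)\big(1+O(\ell/\sigma)\big).
\end{equation}
Lemma~\ref{le:lc}(ii) also gives $H_1(s)\le H_1(c)\e^{C|s-c|/\sigma}$ for all $s$. Hence
\begin{equation}\label{eq:left}
E[L;\Delta<-\ell]\le\int_0^{c-\ell}B(s)H_1(s)\dd s\le C\beta_0K^{1/6}\e^{-a\ell/2}=o(\beta_0).
\end{equation}

The factor $Q$ is close to one. Indeed, outside an event of probability $O(K^{-10})$, the event $\mathcal G$ holds and $\gamma/M\ge1-o(1)$. In that case $W$ and $V(y)>\theta\gamma/(M-\theta y_1)$ together imply $|\lambda_1-c|\le2\ell$ and $V(\lambda)=V(y)/\tau>\theta_c+a/2$. By (\ref{eq:V}) and Markov's inequality,
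\begin{equation}\label{eq:Q}
E[1-Q;W]\le Cf(c)\,\ell/\sigma .
\end{equation}

\subsection{The SLE Detector}

By (\ref{eq:B}) and Lemma~\ref{le:lc}(ii),
\[
E[B(y_1)\e^Z;-\ell\le\Delta\le0]=\int_{c-\ell}^cB(s)H_1(s)\dd s=(1+o(1))\,\beta_0E\e^{Z_c}.
\]
By H\"older's inequality, (\ref{eq:tail}) and (\ref{eq:Q}), inserting the factor $Q$ changes this by at most
\[
B(c)\,E[\e^{3Z/2};W]^{2/3}\,E[1-Q;W]^{1/3}\le C\beta_0\,\ell K^{1/4-1/9}=o(\beta_0K^{1/6}).
\]
With (\ref{eq:left}) and (\ref{eq:mom}), we obtain
\begin{equation}\label{eq:bsle}
\beta_{\SLE}(\rho)=(1+o(1))\,\beta_0\,E\e^{Z_c}.
\end{equation}

\subsection{Corrected Detectors}

Call $\kappa:\mathbb R\to[-\ell/4,\ell/4]$ a \emph{correction} if it is nondecreasing with Lipschitz constant at most $\ell$. Write
\[
T=\Delta+\kappa(Z),\qquad\bar\kappa=E\kappa(Z_c).
\]
The next lemma shows that a correction affects the false alarm probability only through its mean.

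\begin{lemma}\label{le:flat}
Uniformly over corrections and over $|x|\le3\ell/4$,
\begin{equation}\label{eq:flat}
P(T\le x)=1-\alpha+f(c)\big[x-\bar\kappa+O(K^{-1/4})\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi_s(z)=P(Z\le z\mid y_1=s)$. The function $Z$ is convex, so $f(s)\Phi_s(z)$ is jointly log-concave in $(s,z)$ by Pr\'ekopa's theorem.

Take $s,s'\in[c-\ell,c+\ell]$. Write $s'=(1-\varepsilon)s+\varepsilon s''$ with $s''=s\pm\sigma$ and $0\le\varepsilon\le2\ell/\sigma$. Lemma~\ref{le:ft} and (\ref{eq:tail}) give $f(s'')\Phi_{s''}(\ell)\ge f(s)/C$. Hence
\[
f(s')\,\Phi_{s'}\big((1-\varepsilon)z+\varepsilon\ell\big)\ge C^{-\varepsilon}f(s)\Phi_s(z).
\]
With $\delta=C\ell^2/\sigma$, this and (\ref{eq:win}) give $\Phi_s(z)\le\Phi_{s'}(z+\delta)+\delta$ for $z\ge-\ell$. For $z<-\ell$ the same inequality follows from (\ref{eq:tail}). Consequently, for all $t$,
\[
P(\kappa(Z)\le t\mid y_1=s)\le P(\kappa(Z)\le t+\ell\delta\mid y_1=s')+\delta .
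\]
Apply this in both directions, with one of the two points equal to $c$. We get
\[
P(T\le x,\,W)=\int_{-\ell}^{\ell}f(c+t)\,P(\kappa(Z)\le x-t\mid y_1=c+t)\dd t
=f(c)\big[\ell+x-\bar\kappa+O(\ell\delta)\big].
\]
Outside $W$, the event $T\le x$ coincides with $\Delta<-\ell$. This has probability $1-\alpha-f(c)[\ell+O(\delta)]$. Since $\ell\delta=O(K^{-1/4})$, the lemma follows.
\end{proof}

\begin{lemma}\label{le:ach}
Let $\phi$ declare a source when $T$ exceeds its null $(1-\alpha)$-quantile $x_0$. Put $R=\sup_{z\le\ell'}\{z-a\kappa(z)\}$. Then
\begin{equation}
\beta_\phi(\rho)\le(1+o(1))\,\beta_0\,\e^{R+a\bar\kappa}+o(\beta_0).
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{le:flat} gives $x_0=\bar\kappa+o(1)$. In particular, $T\le x_0$ implies $\Delta\le\ell$. We split $E[L;T\le x_0]$ into three parts. The part with $\Delta<-\ell$ is $o(\beta_0)$ by (\ref{eq:left}).

Next consider $W\cap\{Z>\ell'\}$. By (\ref{eq:tail}), $\bar\kappa\le\kappa(\ell')+o(1)$. So on this event $T\le x_0$ forces $\Delta\le1$. By (\ref{eq:win}) and (\ref{eq:tail}), this part is at most $C\beta_0K^{3/8}\e^{-\ell'/2}=o(\beta_0)$.

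On $W\cap\{Z\le\ell'\}$ we have $L\le(1+o(1))B(c)\e^{R+aT}$. Moreover,
\[
E[\e^{a(T-x_0)};T\le x_0]=\int_0^\infty a\e^{-at}P(x_0-t<T\le x_0)\dd t=(1+o(1))\frac{f(c)}a .
\]
Here we used (\ref{eq:flat}) for $t\le\ell/3$, and bounded the rest of the integral by $\e^{-a\ell/3}$. This gives the main term.
\end{proof}

\subsection{A Converse Bound}

A detector of level $\alpha$ must declare no source on a set of null probability at least $1-\alpha$. The next lemma shows that a competitive detector cannot find this probability far above the SLE threshold.

\begin{lemma}\label{le:conv}
Let $\sqrt r<\rho_1\le\rho_2$, and let $Q_i$ be the function $Q$ at SNR $\rho_i$. Let $\phi(y)$ have level $\alpha$ and satisfy $\beta_\phi(\rho_1)\le K\beta_0(\rho_1)$. Put $\psi=\phi\,Q_1Q_2\,\mathbf 1_W\mathbf 1_{\{|Z|\le\ell'\}}$. Then, for every correction and all $|x|\le3\ell/4$,
\begin{equation}\label{eq:conv}
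E[\psi;T>x]\ge f(c)\big[\bar\kappa-x-CK^{-1/4}\big].
\end{equation}
\end{lemma}

\begin{proof}
Evaluate $L$, $B$ and $\beta_0$ at $\rho_1$, and let $\mathcal A=\{L\le K^2\beta_0\}$. By hypothesis, $E[\phi;\mathcal A^c]\le1/K$. The set $\mathcal A$ is convex, so $h(s)=f(s)P(\mathcal A\mid y_1=s)$ is log-concave. Since $K^2\beta_0\ge KB(c)$ for large $K$, we have $h(c)\ge f(c)P(Z_c\le\log K)\ge f(c)/2$.

If $\ell/2\le\Delta\le\ell$, then by (\ref{eq:win}) the event $\mathcal A$ requires $Q_1\le1/2$ or $Z\le-\ell'$. By (\ref{eq:Q}) and (\ref{eq:tail}), some $s_1\in[c+\ell/2,c+\ell]$ therefore has $h(s_1)\le Ch(c)/\sigma$. Log-concavity gives $h(s)\le h(c)(C/\sigma)^{(s-c)/\ell}$ for $s\ge c+\ell$. It follows that
\[
E[\phi;\Delta>\ell]\le\frac1K+\int_{c+\ell}^\infty h(s)\dd s\le Cf(c)K^{-1/4}.
\]

Since $E\phi\ge1-\alpha$, another use of (\ref{eq:Q}) and (\ref{eq:tail}) yields
\[
E\psi\ge1-\alpha-P(\Delta<-\ell)-Cf(c)K^{-1/4}.
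\]
On the other hand, $E[\psi;T\le x]\le P(T\le x)-P(\Delta<-\ell)$. Subtracting and applying (\ref{eq:flat}) proves the lemma.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\kappa(z)$ be $z/a$ truncated to $[-\ell/4,\ell/4]$. Then $R=0$, and $a\bar\kappa=EZ_c+o(1)$ by (\ref{eq:tail}). Since $EZ_c=O(1)$, Lemma~\ref{le:ach} gives $\beta^*\le(1+o(1))\beta_0\e^{EZ_c}$.

For the lower bound, let $\phi(y)$ have level $\alpha$. We may assume that $\beta_\phi\le K\beta_0$. Apply Lemma~\ref{le:conv} with $\rho_1=\rho_2=\rho$. Where $\psi>0$ we have $aT=a\Delta+Z$. So (\ref{eq:win}) and (\ref{eq:conv}) give
\begin{align*}
\beta_\phi(\rho)&\ge(1-o(1))B(c)\,E[\psi\,\e^{aT}]\\
&\ge(1-o(1))B(c)f(c)\int_{\bar\kappa-\ell/2}^{\bar\kappa}a\e^{ax}\big(\bar\kappa-x-CK^{-1/4}\big)\dd x
=(1-o(1))\,\beta_0\,\e^{a\bar\kappa}.
\end{align*}
Hence
\begin{equation}\label{eq:bopt}
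\beta^*(\rho)=(1+o(1))\,\beta_0\,\e^{EZ_c}\asymp\beta_0 .
\end{equation}
Equations (\ref{eq:bopt}), (\ref{eq:bsle}), (\ref{eq:b0}) and (\ref{eq:mom}) prove (\ref{eq:opt}) and (\ref{eq:sle}). They also prove (\ref{eq:ratio}), because $\e^Z$ is a constant multiple of $1/D(y)$ when $y_1=c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:blind}]
The function $\kappa(z)=\min\{z_+^2/\sqrt v,\ell/4\}$ is a correction for large $K$, and (\ref{eq:new}) equals $c+T$. By (\ref{eq:clt}), $\bar\kappa\le(\frac12+o(1))\sqrt v$. Since $\ell'<a\ell/4$ for large $K$, we have $R\le\sqrt v/(4a)$. Lemma~\ref{le:ach} and (\ref{eq:bopt}) give
\[
0\le\log\frac{\beta_\phi(\rho)}{\beta^*(\rho)}\le\Big(\frac a2+\frac1{4a}+o(1)\Big)\sqrt v .
\]
The comparison with the SLE detector follows from (\ref{eq:ratio}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price}]
Put $a_i=a(\rho_i)$. For fixed $q>0$, let $\kappa(z)$ be $\max_{i=1,2}(z-q\sqrt v)/a_i$ truncated to $[-\ell/4,\ell/4]$. For large $K$ the truncation has no effect on $|z|\le\ell'$. By (\ref{eq:clt}),
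\[
\frac{\bar\kappa}{\sqrt v}\to\Psi(q)=\frac{E(G-q)_+}{\bar a_1}-\frac{E(q-G)_+}{\bar a_2}.
\]
The function $\Psi$ is continuous and strictly decreasing, with $\Psi(0)>0$ and $\Psi(\infty)=-\infty$. Its unique zero is $z_*$.

For the upper bound take $q=z_*$, so that $\bar\kappa=o(\sqrt v)$. For every $a\in[a_1,a_2]$ and $z\le\ell'$ we have $\kappa(z)\ge(z-q\sqrt v)/a$. Hence $R\le z_*\sqrt v$. Lemma~\ref{le:ach} and (\ref{eq:bopt}) give $\log(\beta_\phi/\beta^*)\le(z_*+o(1))\sqrt v$, uniformly on $[\rho_1,\rho_2]$.

For the lower bound take $0<q<z_*$, so that $\bar\kappa\to\infty$. Let $\phi(y)$ have level $\alpha$. If $\beta_\phi(\rho_1)>K\beta_0(\rho_1)$, its loss at $\rho_1$ already exceeds $\e^{q\sqrt v}$. Otherwise Lemma~\ref{le:conv} applies. Where $\psi>0$ and $T>0$, we have $a_i\Delta+Z>q\sqrt v$ for at least one $i$. By (\ref{eq:win}), (\ref{eq:bopt}) and (\ref{eq:conv}) with $x=0$,
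\[
\sum_{i=1}^2\frac{\beta_\phi(\rho_i)}{\beta^*(\rho_i)}
\ge\frac1{Cf(c)}\sum_{i=1}^2E[\psi\,\e^{a_i\Delta+Z}]
\ge\frac{\bar\kappa-o(1)}{C}\,\e^{q\sqrt v}.
\]
So one of the two ratios exceeds $\e^{q\sqrt v}$ for large $K$, uniformly in $\phi$. Letting $q\uparrow z_*$ completes the proof.
\end{proof}

\section{Numerical Example}\label{sec:num}

Take $N=4K$, so that the transition is at $\rho=1/2$. At $\rho=1$ we have $a=1/6$, $\mathcal E=K(\log\frac32+4\log\frac43-\frac32)\approx0.0562K$ and $a\sigma\approx0.572K^{1/3}$. These first two terms are common to the optimal detector and the SLE detector. If the SNR is only known to lie in $[1,5]$, then $\bar a_2=3\bar a_1$ and $z_*\approx0.436$.

These numbers are evaluations of the asymptotic formulas, not simulations. The factor $K^{1/6}$ grows slowly, and the $O(1)$ terms have not been evaluated. We make no claim about the size of the gain for small arrays.

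\section{Conclusions}\label{sec:conc}

For complex Gaussian data with proportional dimensions, a fixed false alarm probability and an SNR above the phase transition, we have found the smallest miss probability of blind single-source detection up to a constant factor. The SLE detector attains the first two terms of the expansion of its logarithm, but not the third. It pays the arithmetic mean of the inverse gap product, whereas the optimal detector pays the geometric mean. The resulting factor $K^{1/6}$ can be recovered without knowing the SNR, apart from an unavoidable loss whose logarithm is of order $\sqrt{\log K}$. Our variance bound uses the determinantal structure of complex ensembles, so real data are not covered.

\end{document}
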